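# Prescribed Performance Consensus of Scalar Stochastic Agents on Connected Graphs under Common Noise of Any Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies scalar first-order agents that communicate over an undirected graph, share a state-dependent Brownian noise, and must keep their relative positions within prescribed bounds. Jagtap and Dimarogonas gave a distributed law for this problem on trees, under matrix inequalities that limit the noise intensity. We show that their law works on every connected graph and for every intensity. If the diffusion function is locally $1/2$-Hölder and has linear growth, the bounds hold for all times with probability one. Consensus is then reached almost surely and in every moment of order $q\ge1$, with a guaranteed exponential rate that does not depend on the noise. The exponent $1/2$ cannot be lowered. For Lipschitz noise and a performance function shared by all edges, we find the exact worst-case mean-square rate in two cases: for every intensity on paths, cycles, stars and complete graphs, and below an explicit intensity on all connected graphs. The pathwise bounds also hold for heterogeneous agents with independent noises.

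## I. Introduction

In the consensus problem, agents must agree on a common state using only information from their neighbours [1]. When the dynamics are noisy, agreement is usually required in mean square or almost surely.

For state-dependent noise, the usual criteria ask the coupling to dominate the noise. Examples include results for relative-state-dependent measurement noise [2] and for networks with a common nonlinear diffusion term [3], [4]. Recently, adaptive gains were used for linear agents with linear multiplicative noise [5]. These works impose no constraints on the transient.

Such constraints are the subject of prescribed performance control [6] and funnel control. For deterministic heterogeneous agents, edge-wise constraints can be enforced on any connected graph [7]. Stochastic results include funnel control of a mean value [8] and adaptive fuzzy designs for leader-follower errors [9].

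The closest work is that of Jagtap and Dimarogonas [10], who consider agents $\mathrm dx_i=u_i\,\mathrm dt+g(x_i)\,\mathrm dW_t$, where $g$ has Lipschitz constant $\mathsf k_g$. Their main result [10, Theorem 3.1] asserts mean-square consensus and a second-moment bound on a transformed error. It requires a tree and three matrix inequalities. If all edges have the initial bound $\rho_0$ and the inequalities are imposed on all admissible states, they force $\mathsf k_g^2<2\lambda_2(1+4/\rho_0^2)$, where $\lambda_2$ is the algebraic connectivity. Graphs with cycles and heterogeneous agents are left open there.

We keep the control law of [10] and remove the tree assumption and all three inequalities.

- Theorem 3.2 shows that the constraints hold along almost every path, also for heterogeneous scalar agents.
- Theorem 3.5, our main result, gives exponential consensus of identical agents for every locally $1/2$-Hölder $g$ of linear growth. The guaranteed rate is independent of $g$.
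- Theorem 3.6 bounds the worst-case rate under Lipschitz noise from both sides, when all edges share one performance function. The bounds coincide on paths, cycles, stars and complete graphs. For moments of order at least two and moderate noise, they coincide on all connected graphs. In the other cases a gap may remain.

The main tool is a weighted sum of the gaps between the sorted positions, for which common noise produces no Itô correction. Several ingredients come from earlier work. Sorted states are used for deterministic consensus in [11], sine weights for path graphs in [12], and our isoperimetric estimate follows Lovász and Simonovits [13]. The smoothing argument adapts that of Yamada and Watanabe [14]. Convex barriers for diffusions are classical, see [15], and our cut estimate plays the role of the graph lemma in [7].

Section II fixes the setting. Section III contains the results and their proofs, Section IV evaluates the rates on examples, and Section V concludes.

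## II. Preliminaries and Problem Statement

### A. Notations

Let $W$ be an $\ell$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $[a;b]$ for an integer interval, $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\Pi=I_n-\mathbf 1\mathbf 1^T/n$. The sorted entries of $x\in\mathbb R^n$ are $x_{(1)}\le\dots\le x_{(n)}$. The Itô generator $\mathcal L$ includes the time derivative. The letter $C$ denotes constants that do not depend on time and may change from line to line.

### B. Graph Theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected simple graph with $\mathcal V=[1;n]$, $n\ge2$, and $m$ edges. Its incidence matrix for an arbitrary orientation is $D$, and $\lambda_2$ is the smallest positive eigenvalue of $L=DD^T$. Let $\Delta$ be the maximum degree and $\iota=\min_{1\le|S|\le n/2}|\partial S|/|S|$, where $\partial S$ is the set of edges leaving $S$.

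**Definition 2.1.** A *profile* is a concave sequence $c_0,\dots,c_n$ with $c_0=c_n=0$ and $c_r>0$ otherwise. Put $a_r=c_{r-1}-c_r$, which is nondecreasing in $r$. A *ranking* is a bijection $\sigma:\mathcal V\to[1;n]$. An edge $\{i,j\}$ *crosses* $r$ if $\sigma(i)\le r<\sigma(j)$. Define
$$
F_c(\sigma,r)=\sum_{\substack{\{i,j\}\in\mathcal E\\ \sigma(i)\le r<\sigma(j)}}(a_{\sigma(j)}-a_{\sigma(i)}),\qquad
\mu=\max_c\ \min_{\sigma,\ r\in[1;n-1]}\frac{F_c(\sigma,r)}{c_r}.\tag{1}
$$

Concavity gives $c_r\ge\max_s c_s/(n-1)$ for $0<r<n$. Thus the profiles with maximum one form a compact set, and the maximum in (1) is attained. Fix a maximizing profile and set
$$
V(x)=\sum_{r=1}^{n-1}c_r\,(x_{(r+1)}-x_{(r)}).\tag{2}
$$
Call $\sigma$ *compatible* with $x$ if $x_i<x_j$ implies $\sigma(i)<\sigma(j)$, and let $a^\sigma=(a_{\sigma(i)})_{i\in\mathcal V}$. For compatible $\sigma$, summation by parts gives $V(x)=(a^\sigma)^Tx$. Writing each edge difference as a sum of consecutive gaps gives
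$$
(a^\sigma)^TLx=\sum_{r=1}^{n-1}F_c(\sigma,r)\,(x_{(r+1)}-x_{(r)})\ge\mu V(x).\tag{3}
$$

**Lemma 2.2.** *We have*
$$
\max\Big\{2\Big(1-\cos\frac\pi n\Big),\ \frac{\iota^2}{4\Delta}\Big\}\le\mu\le\lambda_2 .
$$
*Moreover, $\mu=\lambda_2$ for paths, cycles, stars and complete graphs.*

*Proof.* Inserting an eigenvector for $\lambda_2$ in (3) gives $\mu\le\lambda_2$. For the lower bounds we choose particular profiles.

Take $c_r=\sin(\pi r/n)$. At least one edge crosses $r$, so
$$F_c(\sigma,r)\ge a_{r+1}-a_r=2(1-\cos(\pi/n))\,c_r.$$
This is the first bound, and for a path it equals $\lambda_2$.

Next take $c_r=\sqrt{\min\{r,n-r\}}$ and let $\hat c$ be its linear interpolant, so that $\hat c(s)\le\sqrt s$. By symmetry, assume $r\le n/2$. Write the number of crossing edges as $\Delta J$, where $\iota r/\Delta\le J\le r$. Each rank is an endpoint of at most $\Delta$ edges, and $-\hat c'$ is nondecreasing and equals $a_s$ on $(s-1,s)$. Hence
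$$
F_c(\sigma,r)\ge\Delta\int_r^{r+J}(-\hat c')-\Delta\int_{r-J}^r(-\hat c')
\ge\Delta\big(2\sqrt r-\sqrt{r+J}-\sqrt{r-J}\big).
$$
Since $\sqrt{1+s}+\sqrt{1-s}\le2-s^2/4$ on $[0,1]$, this is at least $\iota^2c_r/(4\Delta)$.

For a cycle, $\lambda_2=2(1-\cos(2\pi/n))$, and we use the sine profile. Let $2\le r\le n-2$. The crossing edges cannot all share a vertex, because deleting a vertex leaves a cycle connected. They form a bipartite graph, so two of them are disjoint. Thus
$$F_c(\sigma,r)\ge a_{r+2}+a_{r+1}-a_r-a_{r-1}=\lambda_2c_r.$$
Also $F_c(\sigma,1)\ge a_2+a_3-2a_1=3c_1-c_3=\lambda_2c_1$, and the case $r=n-1$ is symmetric.

For a star with $n\ge3$, we have $\lambda_2=1$. Take $c_r=1$ for $0<r<n$. The edge of a leaf of rank $1$ or $n$ crosses $r$ and contributes at least $1$.

For a complete graph, $\lambda_2=n$. The profile $c_r=r(n-r)$ gives $a_r=2r-n-1$ and $F_c(\sigma,r)=nc_r$. ∎

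### C. System Description

The agents have scalar positions and obey
$$
\mathrm dx_i=\big(f_i(t,x_i)+u_i\big)\,\mathrm dt+g_i(t,x_i)\,\mathrm dW_t,\qquad i\in\mathcal V,\tag{4}
$$
where $g_i$ takes values in $\mathbb R^{1\times\ell}$ and $x(0)$ is deterministic. This covers both common and independent noises.

**Assumption 2.3.** The functions $f_i,g_i$ are continuous. Uniformly for $t$ in bounded intervals, they have linear growth in $x_i$, $f_i$ is locally Lipschitz in $x_i$, and $g_i$ is locally $1/2$-Hölder in $x_i$.

By *identical agents* we mean the case $f_i=0$ and $g_i(t,\cdot)=g$, that is,
$$
\mathrm dx=u\,\mathrm dt+G(x)\,\mathrm dW_t,\tag{5}
$$
where the $i$th row of $G(x)$ is $g(x_i)$. The model of [10] is (5) with $\ell=1$ and Lipschitz $g$.

The relative positions are $\bar x=D^Tx$. Similarly, $\bar f_k$ and $\bar g_k$ denote the differences of the $f_i(t,x_i)$ and of the $g_i(t,x_i)$ along edge $k$. *Consensus in $q$th moment* means $\mathbb E\|\bar x(t)\|^q\to0$, and *almost sure consensus* means $\bar x(t)\to0$ almost surely (a.s.).

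### D. Prescribed Performance

A *performance function* is a positive $C^1$ function $\rho_k$ on $[0,\infty)$ with $\rho_k\le b$ and $|\dot\rho_k|\le b$ for some $b$. The constraints are
$$
x(t)\in\mathcal Q_t:=\{x:\ |\bar x_k|<\rho_k(t),\ k\in[1;m]\}\quad\text{for all }t\ge0.\tag{6}
$$
As in [10], put
$$
\hat x_k=\frac{\bar x_k}{\rho_k},\qquad \xi_k=\ln\frac{1+\hat x_k}{1-\hat x_k},\qquad \phi_k=\frac{2}{\rho_k(1-\hat x_k^2)} .
$$
We also define
$$w(t)=\min_k\big(1+2\rho_k(t)^{-1}+4\rho_k(t)^{-2}\big),\qquad \Theta(t)=\int_0^tw(s)\,\mathrm ds.$$
The standard choice of performance functions is
$$
\rho_k(t)=(\rho_{k0}-\rho_{k\infty})e^{-\epsilon_kt}+\rho_{k\infty},\qquad \rho_{k0}\ge\rho_{k\infty}>0,\quad\epsilon_k>0.\tag{7}
$$
In this case $w$ is nondecreasing and converges exponentially to a limit $w_\infty$. Hence, for some constant $K_0$,
$$
w_\infty t-K_0\le\Theta(t)\le w_\infty t.\tag{8}
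$$

Some estimates use the following mismatch bound, with $b$ enlarged if necessary:
$$
|\bar f_k|\le b,\quad\|\bar g_k\|\le b\qquad\text{for all }k,\ t\ge0,\ x\in\mathcal Q_t.\tag{9}
$$
It holds if all $f_i,g_i$ are bounded, and also for (5) with Lipschitz $g$.

### E. Problem Statement

**Problem 2.4.** For (5) on an arbitrary connected graph, achieve consensus and satisfy (6) a.s. with a distributed law that does not depend on $g$. Determine the convergence rate that can be guaranteed.

## III. Consensus Control with Pathwise Performance Guarantees

We use the input of [10], namely
$$
u=-Lx+v,\qquad v=-D(\Phi_t^2\bar x+\xi),\qquad\Phi_t=\operatorname{diag}\{\phi_1,\dots,\phi_m\}.\tag{10}
$$
Equivalently, $u=-Dh$, where $h$ has the entries $h_k(t,\bar x_k)$ and, with $z=s/\rho_k(t)$,
$$
h_k(t,s)=s+\frac{4z}{\rho_k(1-z^2)^2}+T(z),\qquad T(z)=\ln\frac{1+z}{1-z}.
$$
With $\Lambda(z)=\int_0^zT$, the primitive of $h_k$ is
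$$
H_k(t,s)=\frac{s^2}{2}+\frac{2z^2}{1-z^2}+\rho_k\Lambda(z).
$$
We put $H(t,x)=\sum_kH_k(t,\bar x_k)$. We work directly with $x$ and do not use the equation for $\xi$ in [10, (14)], which omits the second-order Itô term.

**Lemma 3.1.** *For $|s|<\rho_k(t)$ and $x\in\mathcal Q_t$, the following hold.*

*(a) $h_k$ is odd and increasing in $s$, and $|h_k|\ge w(t)|s|$.*

*(b) $|\partial_tH_k|\le b|h_k|$.*

*(c) For each $\eta>0$ there is $C_\eta$ with $\partial_sh_k\le\eta h_k^2+C_\eta\rho_k^{-2}$.*

*(d) $\|u\|^2\ge\frac4{mn}\|h\|^2$.*

*Proof.* Part (a) follows from the formula for $h_k$ and $|T(z)|\ge2|z|$. Part (b) follows from $0\le\Lambda(z)\le zT(z)$ and
$$
\partial_tH_k=-\dot\rho_k\Big(\frac{4z^2}{\rho_k(1-z^2)^2}+zT(z)-\Lambda(z)\Big).
$$
For (c), differentiation and $\rho_k\le b$ give $\rho_k^2\partial_sh_k\le C(1-z^2)^{-3}$. On the other hand, $\rho_k^2h_k^2\ge16z^2(1-z^2)^{-4}$, which grows faster as $|z|\to1$.

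For (d), suppose $\bar x_k\ne0$. Choose a level strictly between the positions of the endpoints of edge $k$, and let $S$ be the set of agents above it. By (a) and $\mathbf 1^Tu=0$,
$$
|h_k|\le\sum_{l\in\partial S}|h_l|=\mathbf 1_S^TDh=-(\mathbf 1_S-\tfrac12\mathbf 1)^Tu\le\tfrac{\sqrt n}2\|u\|.
$$
Now square and sum over $k$. ∎

Part (d) replaces the positive definiteness of $D^TD$, which holds only for trees. It leads to the following result for heterogeneous agents.

**Theorem 3.2.** *Consider (4) under Assumption 2.3 and the law (10), with arbitrary performance functions and $x(0)\in\mathcal Q_0$.*

*(i) There is a unique global strong solution, and it satisfies (6) a.s.*

*If (9) holds, then also:*

*(ii) For all $t\ge0$, $\ \mathbb E\int_0^t\|u\|^2\le C+C\sum_k\int_0^t\rho_k^{-2}$.*

*(iii) If $\inf_{k,t}\rho_k(t)>0$, then $\sup_t\mathbb E\big[(1-\hat x_k(t)^2)^{-p}\big]<\infty$ for all $k$ and $p>0$.*

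*(iv) Suppose $\|\bar g_k\|\ge\nu>0$ for all $t$ and $x\in\mathcal Q_t$. Then every progressively measurable input that achieves (6) a.s., distributed or not, satisfies*
$$
\mathbb E\int_0^t\|u\|^2\ge\frac{\nu^4}{16}\int_0^t\rho_k^{-2}-\frac{\nu^2}8-2b^2t .
$$

*Proof. Local solutions.* Consider the compact sets
$$K_N=\{(t,x):\ 0\le t\le N,\ \|x\|\le N,\ x\in\mathcal Q_t,\ H(t,x)\le N\}.$$
Cut off the drift smoothly outside $K_N$, and truncate the arguments of each $g_i$ at $\pm N$. The coefficients become bounded and continuous, so a weak solution exists [16, Section 5.4].

The truncated drift is Lipschitz, and the $i$th diffusion row is a $1/2$-Hölder function of $x_i$ alone. For two solutions $x,x'$, the Yamada–Watanabe argument [16, Proposition 5.2.13], applied to each coordinate, gives
$$\mathbb E\sum_i|x_i-x_i'|(t)\le C\int_0^t\mathbb E\sum_i|x_i-x_i'|.$$
This yields pathwise uniqueness, and therefore a strong solution [14]. The same argument with stopping shows that these solutions agree up to their exit times $\tau_N$ from $K_N$.

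*Generator bound.* Wherever (9) holds, Lemma 3.1(b)–(d) and Young's inequality give
$$
\mathcal LH\le-\|u\|^2+2b\sum_k|h_k|+\frac{b^2}2\sum_k\partial_sh_k\le-\frac12\|u\|^2+C\sum_k\rho_k^{-2}.\tag{11}
$$

*Proof of (i).* Fix $t_1>0$. The input does not enter the equation for the average position, and up to $\tau_N$ each agent is within $(n-1)b$ of the average. Linear growth, Doob's inequality and Gronwall's lemma give $\mathbb E\sup_{t\le t_1\wedge\tau_N}\|x(t)\|^2\le C_1$, uniformly in $N$.

On $\{t\le t_1,\ \|x\|\le R\}$, the bound (9) holds with a constant depending on $t_1$ and $R$. Stop the process at $t_1$, at $\tau_N$, or when $\|x\|$ reaches $R$. By (11), the expectation of the stopped $H$ is at most some $C_2(R)$. So, for large $R$ and then large $N$,
$$
\mathbb P(\tau_N\le t_1)\le C_1/R^2+C_2(R)/N .
$$
Letting $N\to\infty$ and then $R\to\infty$ shows that $\tau_N\to\infty$ a.s.

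*Proof of (ii).* Integrate (11) up to $t\wedge\tau_N$, use $H\ge0$, and let $N\to\infty$.

*Proof of (iii).* We may assume $p\ge2$. The diffusion coefficient of $H$ is $\sum_kh_k\bar g_k$, whose squared norm is at most $mb^2\|h\|^2$. Thus
$$
\mathcal L(1+H)^p\le p(1+H)^{p-1}\Big(C-\frac{2\|h\|^2}{mn}+\frac{(p-1)mb^2\|h\|^2}{2(1+H)}\Big).
$$
Since $H\le b\sqrt m\,\|h\|$, the bracket is at most $-(1+H)$ when $H$ is large. Moreover $(1-\hat x_k^2)^{-1}\le1+H$, so $h$ is bounded wherever $H$ is bounded. Hence $\mathcal L(1+H)^p\le C-(1+H)^p$. Applying Itô's formula to $e^t(1+H)^p$, with localization and Fatou's lemma, gives $\sup_t\mathbb E(1+H)^p<\infty$.

*Proof of (iv).* We may assume that the left side is finite. Let $\bar u=D^Tu$. Itô's formula for $\hat x_k^2\in[0,1)$ and Young's inequality give
$$
\nu^2\int_0^t\rho_k^{-2}\le1+2\,\mathbb E\int_0^t\frac{|\bar u_k|+2b}{\rho_k}
\le1+\frac{\nu^2}2\int_0^t\rho_k^{-2}+\frac2{\nu^2}\mathbb E\int_0^t(|\bar u_k|+2b)^2 .
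$$
The claim follows from $(|\bar u_k|+2b)^2\le4\|u\|^2+8b^2$. ∎

**Remark 3.3.** If all $\rho_k(t)\to0$, part (i) gives consensus of heterogeneous agents, a.s. and in every moment. If in addition (9) holds and every edge satisfies the hypothesis of (iv), then (10) is optimal in expected energy up to a constant factor as $t\to\infty$.

We now return to identical agents. With the functions (7), the constraints alone do not force consensus. The next lemma shows that the noise adds no drift to $V$, although $V$ is not smooth.

**Lemma 3.4.** *Consider (5) under Assumption 2.3 and (10), with $x(0)\in\mathcal Q_0$. Put*
$$\Gamma(x)=\sum_{r=1}^{n-1}c_r\big(g(x_{(r+1)})-g(x_{(r)})\big).$$
*There is a continuous adapted nondecreasing process $A$ such that*
$$
\mathrm dV(x)=-\mu w(t)V(x)\,\mathrm dt-\mathrm dA_t+\Gamma(x)\,\mathrm dW_t .\tag{12}
$$

*Proof.* Let $\sigma$ be compatible with $x\in\mathcal Q_t$. Then $(D^Ta^\sigma)_k\,\bar x_k\ge0$ for each $k$. Lemma 3.1(a), inequality (3) and summation by parts give
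$$
(a^\sigma)^Tu\le-w(t)(a^\sigma)^TLx\le-\mu w(t)V(x),\qquad(a^\sigma)^TG(x)=\Gamma(x).\tag{13}
$$

Let $\chi$ be a smooth probability density supported in the unit ball. For $0<\varepsilon\le1$, let $V_\varepsilon$ be the convolution of $V$ with $\varepsilon^{-n}\chi(\cdot/\varepsilon)$. Since $V$ is Lipschitz, $V_\varepsilon\to V$ uniformly and $\|\nabla^2V_\varepsilon\|\le C/\varepsilon$. Also, $\nabla V_\varepsilon(x)$ is a convex combination of vectors $a^\sigma$, with each $\sigma$ compatible with some point within distance $\varepsilon$ of $x$.

Fix $x$, and split the sorted agents into clusters by cutting at every gap larger than $2\varepsilon$. For $x'$ close to $x$, each cluster $S$ occupies the same set of ranks at all points within $\varepsilon$ of $x'$. Hence $\mathbf 1_S^T\nabla V_\varepsilon$ is constant near $x$, and
$$\nabla^2V_\varepsilon(x)\,\mathbf 1_S=0.$$
Therefore $I_\varepsilon(x):=\operatorname{Tr}(G^T\nabla^2V_\varepsilon\,G)$ does not change if, in each cluster, we subtract one member's row of $G$ from the rows of all members.

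Members of a cluster are within $2n\varepsilon$ of each other. The resulting rows thus have norm at most $C\sqrt\varepsilon$, uniformly for $x$ in a compact set. It follows that $I_\varepsilon$ is locally bounded, uniformly in $\varepsilon$.

Now let $2\varepsilon$ be smaller than every positive gap of $x$. Each cluster then consists of agents with equal positions, so $I_\varepsilon(x)=0$. Moreover, all rankings that contribute to $\nabla V_\varepsilon(x)$ are compatible with $x$. By (13),
$$\nabla V_\varepsilon(x)^Tu\le-\mu w(t)V(x),\qquad\nabla V_\varepsilon(x)^TG(x)=\Gamma(x).$$

Apply Itô's formula to $V_\varepsilon(x)$ on $[s,t]$ and let $\varepsilon\to0$. Along almost every path, all integrands are bounded uniformly in $\varepsilon$. We use dominated convergence for $I_\varepsilon$, the reverse Fatou lemma for the drift, and dominated convergence for stochastic integrals. This gives
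$$
V(x(t))-V(x(s))\le-\mu\int_s^twV(x)+\int_s^t\Gamma(x)\,\mathrm dW\quad\text{a.s.}
$$
By continuity this holds simultaneously for all $s\le t$, which is (12). ∎

To state the main result, define
$$
\alpha=\mu w_\infty>0,\qquad\beta=\lambda_2w_\infty,\qquad
R_q(\lambda)=\max_{1\le p\le q}\Big(p\lambda-\frac{p(p-1)}2\mathsf k_g^2\Big).
$$
Taking $p=1$ shows that $R_q(\lambda)\ge\lambda$ for every $\mathsf k_g$.

**Theorem 3.5.** *Consider the identical agents (5) on any connected graph, where $g$ is locally $1/2$-Hölder and has linear growth. Apply (10) with any performance functions of the form (7), and let $x(0)\in\mathcal Q_0$ and $q\ge1$.*

*(i) The constraints (6) hold a.s. There is a constant $C$, independent of $g$, such that for all $t\ge0$ and $M>0$,*
$$
\mathbb E\|\bar x(t)\|^q\le Ce^{-\alpha t},\qquad\mathbb P\Big(\sup_{t\ge0}e^{\alpha t}\|\bar x(t)\|\ge M\Big)\le\frac CM .
$$
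*In particular, consensus is reached in $q$th moment and almost surely.*

*(ii) If $g$ is $\mathsf k_g$-Lipschitz, then $\mathbb E\|\bar x(t)\|^q\le Ce^{-\kappa t}$ with $\kappa=R_q(\alpha)$. If also $q\ge2$ and $\mathsf k_g^2\le2\beta/3$, this holds with $\kappa=R_q(\beta)$. In both cases, $\mathbb E\|\xi(t)\|^q+\mathbb E\|u(t)\|^q\le C_{\kappa'}e^{-\kappa't}$ for every $\kappa'<\kappa$.*

*(iii) If $g$ is Lipschitz and has a uniformly continuous derivative, then*
$$\limsup_{t\to\infty}\frac1t\ln\|\bar x(t)\|\le-\beta\quad\text{a.s.}$$

*Proof of (i).* Theorem 3.2 gives (6). Thus $\|\bar x\|\le b\sqrt m$. By (2) we also have $\|\bar x\|\le CV(x)$, so
$$
\|\bar x\|^q\le C\,V(x)^p\qquad\text{for }1\le p\le q.\tag{14}
$$
By (12), $e^{\mu\Theta(t)}V(x(t))$ is a nonnegative local supermartingale, and hence a supermartingale. The first bound follows from (8) and (14) with $p=1$. The second follows from (8) and the maximal inequality for nonnegative supermartingales. No constant involves $g$.

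*Proof of (ii).* Here $\|\Gamma\|\le\mathsf k_gV$. Write $\Gamma(x(t))=\gamma_tV(x(t))$, with $\gamma_t=0$ when $V=0$, so that $\|\gamma_t\|\le\mathsf k_g$. Let
$$Z_t=\exp\Big(\int_0^t\gamma\,\mathrm dW-\frac12\int_0^t\|\gamma\|^2\Big).$$
The product rule and (12) give $\mathrm d(e^{\mu\Theta}V/Z)=-(e^{\mu\Theta}/Z)\,\mathrm dA$. Consequently,
$$V(x(t))\le V(x(0))\,e^{-\mu\Theta(t)}Z_t.$$
For $p\ge1$, $Z_t^p$ is the product of an exponential martingale and $\exp\big(\frac{p(p-1)}2\int_0^t\|\gamma\|^2\big)$. Hence $\mathbb EZ_t^p\le e^{p(p-1)\mathsf k_g^2t/2}$. Using (8) and (14) and optimizing over $p$ gives the rate $R_q(\alpha)$.

Next let $y=\Pi x$, whose norm is equivalent to $\|\bar x\|$. It satisfies $\mathrm dy=u\,\mathrm dt+\Pi G\,\mathrm dW$, with
$$
y^Tu=-\bar x^Th\le-\lambda_2w\|y\|^2,\qquad
\|\Pi G\|^2=\frac1n\sum_{i<j}\|g(x_i)-g(x_j)\|^2\le\mathsf k_g^2\|y\|^2.\tag{15}
$$
For $p\ge2$ this yields
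$$\mathcal L\|y\|^p\le\Big(-p\lambda_2w+\frac{p(p-1)}2\mathsf k_g^2\Big)\|y\|^p.$$
If $q\ge2$ and $\mathsf k_g^2\le2\beta/3$, the maximum defining $R_q(\beta)$ is attained at some $p\in[2,q]$. Since $y$ is bounded, the rate $R_q(\beta)$ follows.

Finally, $\|\xi\|+\|u\|\le C\|\bar x\|\sum_k(1-\hat x_k^2)^{-2}$. For every $p>1$, Hölder's inequality, Theorem 3.2(iii) and the boundedness of $\bar x$ give
$$\mathbb E\|\xi\|^q+\mathbb E\|u\|^q\le C_p\big(\mathbb E\|\bar x\|^q\big)^{1/p}.$$
Choose $p$ close to $1$.

*Proof of (iii).* If $y$ reaches zero, it stays there, because the nonnegative supermartingale in (i) does. On the complementary event, Itô's formula gives
$$
\mathrm d\ln\|y\|=\Big(\frac{y^Tu}{\|y\|^2}+\frac{\|\Pi G\|^2}{2\|y\|^2}-\frac{\|y^T\Pi G\|^2}{\|y\|^4}\Big)\mathrm dt+\frac{y^T\Pi G}{\|y\|^2}\,\mathrm dW_t .
$$
By (i), $y(t)\to0$ a.s. Uniform continuity of $g'$ then gives $\Pi G=y\,g'(x_1)+o(\|y\|)$. Thus the drift is at most
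$$-\lambda_2w(t)-\tfrac12\|g'(x_1)\|^2+o(1)\le-\beta+o(1).$$
The stochastic integral has a bounded integrand by (15), so it is $o(t)$ a.s. Integrate and divide by $t$. ∎

The next theorem shows when these rates are exact. Define the worst-case rate of the law (10) by
$$
\kappa_q^*=\inf_{g,\,x(0)}\ \liminf_{t\to\infty}\Big(-\frac1t\ln\mathbb E\|\bar x(t)\|^q\Big),
$$
where the infimum is over all $\mathsf k_g$-Lipschitz $g$ and all $x(0)\in\mathcal Q_0$.

**Theorem 3.6.** *Consider (5) and (10), with the same performance function (7) on all edges. For all $q\ge1$ and $\mathsf k_g\ge0$,*
$$R_q(\alpha)\le\kappa_q^*\le R_q(\beta).$$
*The equality $\kappa_q^*=R_q(\beta)$ holds on paths, cycles, stars and complete graphs. It holds on every connected graph if $q\ge2$ and $\mathsf k_g^2\le2\beta/3$.*

*Proof.* By Theorem 3.5(ii) and Lemma 2.2, it suffices to prove the upper bound. We use linear noise and a change of measure. Fix $\gamma\in[0,\mathsf k_g]$ and $p\ge0$ with
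$$2\delta:=\beta-(p-\tfrac12)\gamma^2>0.$$
Let $g(s)=\gamma s$ act on one component of the Brownian motion, again denoted by $W$. Let $\psi$ be a unit eigenvector for $\lambda_2$, and take $x(0)=\eta\psi$, with $\eta>0$ chosen below. Put
$$
y=\Pi x,\qquad Y_s=\exp\big(\gamma W_s-\tfrac12\gamma^2s-\lambda_2\Theta(s)\big),\qquad\zeta=y/Y .
$$
The product rule gives $\dot\zeta=u/Y+\lambda_2w\zeta$. By (15), $\|\zeta\|$ is nonincreasing, so $\|y\|\le\eta Y$.

Let $\rho_\infty$ be the common steady-state bound. For $|s|\le\rho_\infty/2$ we have $|h_k(t,s)-w(t)s|\le C|s|^3$, uniformly in $t$. Also $|\bar x_k|\le\sqrt2\|y\|$ and $\psi^TL=\lambda_2\psi^T$. Hence, for some $K$ independent of $\eta$,
$$
|\psi^T\dot\zeta|\le K\eta^3Y^2\qquad\text{whenever }\sqrt2\,\eta Y\le\rho_\infty/2.\tag{16}
$$

Fix $t>0$ and define $\mathbb Q$ by $\mathrm d\mathbb Q/\mathrm d\mathbb P=\exp(p\gamma W_t-p^2\gamma^2t/2)$. By Girsanov's theorem, $B_s=W_s-p\gamma s$ is a $\mathbb Q$-Brownian motion on $[0,t]$. By (8),
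$$
\gamma B_s-2\delta s\le\ln Y_s\le\gamma B_s-2\delta s+\lambda_2K_0 .
$$
Consider the event
$$E_t=\{\gamma B_s\le M+\delta s\text{ for all }s\le t\}\cap\{|B_t|\le2\sqrt t\}.$$
A Brownian motion with negative drift has an a.s. finite supremum. Together with Chebyshev's inequality, this lets us fix $M>0$ such that $\mathbb Q(E_t)\ge1/2$ for every $t$.

On $E_t$ we have $Y_s\le M'e^{-\delta s}$ for $s\le t$, where $M'=e^{M+\lambda_2K_0}$. Choose $\eta$, independently of $t$, such that
$$\sqrt2\,\eta M'\le\rho_\infty/2,\qquad K\eta^2M'^2\le\delta.$$
Then $x(0)\in\mathcal Q_0$. Integrating (16) gives $\psi^T\zeta(t)\ge\eta/2$ on $E_t$, and hence $\|y(t)\|\ge\eta Y_t/2$. Since $\mathrm d\mathbb P/\mathrm d\mathbb Q=\exp(-p\gamma B_t-p^2\gamma^2t/2)$, we obtain
$$
\mathbb E\|y(t)\|^q\ge\frac12\Big(\frac\eta2\Big)^q\exp\Big(-\big(2q\delta+\tfrac12p^2\gamma^2\big)t-2(p+q)\gamma\sqrt t\Big).
$$
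Therefore
$$
\kappa_q^*\le q\big(\beta-(p-\tfrac12)\gamma^2\big)+\tfrac12p^2\gamma^2 .\tag{17}
$$
By continuity in $p$, this also holds when $(p-\frac12)\gamma^2=\beta$.

Now take $\gamma=\min\{\mathsf k_g,\sqrt{2\beta}\}$ and $p=\min\{q,\ \beta/\gamma^2+1/2\}\in[1,q]$, with $p=q$ if $\gamma=0$. Either $p=q$ or the first bracket in (17) vanishes. In both cases the right side equals $p\beta-p(p-1)\gamma^2/2$. Since $\gamma=\mathsf k_g$ or $p=1$, this is at most $R_q(\beta)$. ∎

**Remark 3.7.** In the equality cases of Theorem 3.6, the worst-case mean-square rate is
$$
\kappa_2^*=\begin{cases}2\beta-\mathsf k_g^2,&\mathsf k_g^2\le2\beta/3,\\[2pt]\dfrac{(2\beta+\mathsf k_g^2)^2}{8\mathsf k_g^2},&2\beta/3\le\mathsf k_g^2\le2\beta,\\[6pt]\beta,&\mathsf k_g^2\ge2\beta.\end{cases}\tag{18}
$$
Thus, in these cases, the noise costs at most half of the noise-free rate. In contrast, the linearized law $u=-w_\infty Lx$ with $g(s)=\mathsf k_gs$ and $x(0)=\psi$ gives $\mathbb E\|y(t)\|^2=e^{(\mathsf k_g^2-2\beta)t}$. It fails to reach mean-square consensus once $\mathsf k_g^2\ge2\beta$. The case $\gamma=0$ of the proof also shows that the rate in Theorem 3.5(iii) is optimal when the edges share one performance function.

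Finally, the regularity assumed in Theorem 3.5 cannot be weakened within the Hölder scale.

**Proposition 3.8.** *Let $0<\theta<1/2$, $n=2$, $\ell=1$, $\rho_1\equiv1$, and let $g(s)=\operatorname{sgn}(s)|s|^\theta$, which is $\theta$-Hölder. Then (5) with (10) has a weak solution that satisfies (6) and $\limsup_{t\to\infty}|\bar x(t)|=1$ a.s.*

*Proof.* We use the following fact [16, Section 5.5, in particular Proposition 5.5.22]. Suppose that $\tilde g>0$ and $(1+|\tilde f|)/\tilde g^2$ is locally integrable on an open interval, and that the scale function maps this interval onto $\mathbb R$. Then $\mathrm dy=\tilde f(y)\,\mathrm dt+\tilde g(y)\,\mathrm dB$ has a weak solution that a.s. stays in the interval for all times and has the endpoints as its infimum and supremum.

Here $h_1$ does not depend on time. On $(-\frac12,\frac12)$, take $\tilde f(y)=-h_1(2y)$, $\tilde g(y)=|y|^\theta$ for $y\ne0$, and $\tilde g(0)=1$. Local integrability holds because $2\theta<1$. The scale function has derivative $\exp\big(2\int_0^yh_1(2s)|s|^{-2\theta}\mathrm ds\big)$. Since $h_1$ has double poles at $\pm1$, this is not integrable at either endpoint. So the fact applies.

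By the occupation time formula, $y$ spends zero Lebesgue time at $0$. With the convention $\operatorname{sgn}0=1$, the process $W=\int\operatorname{sgn}(y)\,\mathrm dB$ is a Brownian motion, and
$$\mathrm dy=-h_1(2y)\,\mathrm dt+g(y)\,\mathrm dW.$$
Since $g$ is odd, $x=(y,-y)$ is the required solution. ∎

## IV. Numerical Examples

The numbers below are computed from the formulas of Section III. They are asymptotic rates, and the prefactors, which depend on $K_0$, can be large.

The example in [10] has six agents on a tree, $g(s)=e^{-0.1|s|}\sin s$ with $\mathsf k_g=1$, and $\rho_\infty=0.1$. The mean-square rate reported there is $\kappa=0.39$. Here $w_\infty=421$, and Lemma 2.2 gives $\alpha\ge421(2-\sqrt3)>112.8$ for every connected graph on six vertices. Theorem 3.5(ii) therefore gives a mean-square rate above $224.6$.

Next consider the path on six vertices with $\rho_0=5$ and $\rho_\infty=0.1$. The inequalities of [10], imposed on all admissible states, require $\mathsf k_g<0.79$. The table compares the exact rate (18) with that of the linearized law. A negative entry means growth.

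| $\mathsf k_g$ | 1 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Law (10) | 224.6 | 200.6 | 132.5 | 112.8 | 112.8 |
| Linearized law | 224.6 | 200.6 | 125.6 | −174.4 | −9774.4 |

## V. Conclusion

For identical scalar agents with a common, locally $1/2$-Hölder noise of linear growth, the control law of [10] needs neither a tree topology nor a bound on the noise intensity. It satisfies the constraints along almost every path and achieves consensus with a guaranteed exponential rate that is independent of the noise. The pathwise guarantee extends to heterogeneous agents. The exact worst-case rate for strong noise on graphs with $\mu<\lambda_2$ remains open. Directed graphs and vector agents with cross-coupled noise are not covered.
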